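# What an Exact Probabilistic Label Is Worth: A Sharp Iterated-Logarithm Law for Convex Classes with a Known Marginal

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic label reports the probability that an instance is positive. We determine the most that such labels can save when they are exact, the conditional probability lies in a convex class, and the distribution of the instances is known. Suppose that $n$ exact labels give worst-case expected excess error $\varepsilon$. Fix an integer $k\ge1$ and $0<\beta<1$. As $\varepsilon\to0$, the number of ordinary 0/1 labels needed to guarantee error $(k+\beta)\varepsilon$ is, in the worst case over such problems,

$$(1+o(1))\,\frac{\kappa_k}{4}\cdot\frac{n\,\log^{(k)}(1/\varepsilon)}{\beta^2\varepsilon^2}.$$

Here $\log^{(k)}$ is the $k$-fold logarithm, $\kappa_1=2$, and $\kappa_k=1$ for $k\ge2$. For scores with Gaussian noise of fixed variance $\sigma^2$, the factor $1/4$ becomes $\sigma^2$. With a budget of only $n/\varepsilon^2$ noisy labels, the worst-case error is $(1+o(1))\,\varepsilon\log^*(1/\varepsilon)$. No margin condition is imposed in these results.

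## 1 Introduction

In binary classification, each training instance $x$ usually carries a random label in $\{0,1\}$ with mean $\eta(x)$. Peng, Wong and Yu [1] call such labels *clear-cut*. They propose learning from scores equal to $\eta(x)$ plus Gaussian noise. Under a margin condition with exponent $\gamma$, they state the excess error bound $\tilde O(n^{-(2+\gamma)/4})$, and they assert that any regression model with a convex function space can be used.

**Motivation:** How far can this approach go? The most favorable version gives the learner $\eta(x)$ with no noise and allows any algorithm. For arbitrary classes the advantage over clear-cut labels is unlimited, because the low-order digits of one real number can name the target [2, 3]. The convexity hypothesis of [1] interferes with this trick, since mixing in a little of another target overwrites those digits. We ask how much of the advantage survives.

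**The Value of a Label:** Let the class be convex and the distribution of the instances be known. Suppose that $n$ exact labels give error $\varepsilon$, and that we accept error $a\varepsilon$ from clear-cut labels. As $\varepsilon\to0$, the worst-case cost is as follows.

| Factor $a$ | Clear-cut labels per exact label |
|---|---|
| $a<1$ | infinite |
| $1<a<2$ | $\log(1/\varepsilon)\,/\,(2(a-1)^2\varepsilon^2)$ |
| $2<a<3$ | $\log\log(1/\varepsilon)\,/\,(4(a-2)^2\varepsilon^2)$ |
| $3<a<4$ | $\log\log\log(1/\varepsilon)\,/\,(4(a-3)^2\varepsilon^2)$ |

Each further unit of $a$ replaces the logarithmic factor by its logarithm. No constant $a$ removes it.

**Contributions:** Firstly, we prove a transfer inequality for every convex class with a known marginal. It turns lower bounds for noisy labels into lower bounds for all learners that use exact labels. Secondly, we construct convex classes that attain the inequality, including its leading constant, for every non-integer $a>1$ and every $n\ge1$. Thirdly, we show that $n/\varepsilon^2$ noisy labels lose a factor asymptotic to $\log^*(1/\varepsilon)$ in the worst case.

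Section 2 reviews related work and Section 3 defines the problem. Section 4 states the results, Section 5 discusses the assumptions, and Section 6 concludes. The proofs of the main results are in the appendices.

## 2 Related Work

### 2.1 Classification with Probabilistic Labels

The model of [1] is our starting point, but we do not use its error bound. Zhao and Zhu [4] find minimax rates for learning a teacher's label distribution over a finite domain, from hard and from soft labels. Ghosh, Yu, Warmuth and Bartlett [5] separate the two label types for rotation-invariant algorithms in sparse logistic regression. These results concern particular models, whereas we compare the label types over all convex classes.

### 2.2 Noiseless and Noisy Learning

The closest work is the reduction of Hopkins, Kane, Lovett and Mahajan [3]. For binary-valued classes, it turns a noiseless learner that uses $n$ examples into an agnostic learner that uses $O(n/\varepsilon^2)$ labels, under any fixed marginal. For real-valued labels, they show that the implication can fail. They restore it by assuming that a discretized class is learnable. Bartlett, Long and Williamson [2] likewise use noisy or quantized observations. We assume nothing about the learner's tolerance to perturbations, and we find that the binary bound $O(n/\varepsilon^2)$ fails for convex classes of probabilities.

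Weinberger [6] separates noiseless recovery from noisy regression for polynomial subspaces on the Boolean cube. For deterministic linear measurements and error in a norm, Carl's inequality [7] limits the power of exact information by metric entropy.

Several of our tools are borrowed. Superposing targets with geometrically decreasing weights comes from the sparse recovery lower bound of Do Ba, Indyk, Price and Woodruff [8]. Lemma A.1 also follows from the dimension theory of self-similar measures of Feng and Hu [9]. Lemma A.2 adapts the information bounds of Russo and Zou [10] and Xu and Raginsky [11]. Lemma B.3 uses standard ideas from strong converses [12] and channel resolvability [13]. To our knowledge, the iteration of the transfer, the matching construction and the resulting law are new.

## 3 Problem Definition

**Traditional Setting:** Instances are drawn independently from a distribution $P$. We call $f=2\eta-1$ the *target*. A classifier is a measurable function $h$ with values in $[0,1]$, giving the probability of predicting 1. Write $\langle f,h\rangle=\int fh\,dP$ and $h_f=\mathbf 1\{f\ge0\}$. The *excess error* of $h$ is

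$$E_f(h)=\langle f,h_f-h\rangle=\int |f|\,|h-h_f|\,dP .$$

**Our Setting:** An *exact* label is $\eta(x)$. A *noisy* label $Y$ follows one of two models, fixed throughout:

- a clear-cut label $Y\sim\mathrm{Bernoulli}(\eta(x))$, in which case we set $\sigma=1/2$;
- a score $Y\sim\mathcal N(\eta(x),\sigma^2)$ with fixed $\sigma>0$, as in the analysis of [1].

In both models $\mathbb E[\exp(u(Y-\eta(x)))\mid x]\le\exp(u^2\sigma^2/2)$ for all real $u$.

A *convex problem* is a pair $(P,F)$, where $F$ is a convex set of measurable functions with values in $[-1,1]$. Learners know $P$ and $F$, may be randomized, and may output any classifier. Let $R_{\rm ex}(n)$ and $R(N)$ be the minimax values of $\mathbb E\,E_f(h)$ over $f\in F$, with $n$ exact labels and with $N$ noisy labels respectively.

**Problem:** Let $\mathcal C(n,\varepsilon)$ be the family of convex problems with $R_{\rm ex}(n)\le\varepsilon$. We want to find

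$$N^*(n,\varepsilon,a)=\min\{N:\ R(N)\le a\varepsilon\text{ for every problem in }\mathcal C(n,\varepsilon)\}.$$

For $a<1$ and $\varepsilon\le1/2$ this is infinite. To see this, take all targets with $|f|\le2\varepsilon$ on the uniform unit interval. The classifier $h\equiv1/2$ has error at most $\varepsilon$. A prior with independent signs on many small cells shows that no finite sample does better.

Logarithms are natural, and $\log^*u$ is the least $j$ with $\log^{(j)}u\le1$. We write $\exp^{(k)}$ for the $k$-fold exponential. Recall that $\kappa_1=2$ and $\kappa_k=1$ for $k\ge2$.

## 4 The Value of an Exact Label

### 4.1 Two Constructions

**Mixing.** Perturb a random target by a suitable random mixture of total weight $\delta$. Then $n$ exact labels reveal at most $n\log(1/\delta)$ nats about it, and noisy labels can make up for that much information. At first the perturbation is harmless only if $\delta$ is about $\varepsilon$. Once some noisy labels have been seen, we can mix with draws from the posterior, and a much larger $\delta$ is harmless. Each round takes one more logarithm and pays the error $\varepsilon$ once more.

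**A tree of mixtures.** The matching class is the convex hull of targets indexed by the leaves of a tree. Each level of the tree has its own region of the instance space. A level is costly to the exact learner only if the mixture is concentrated enough to create negative values in that region, yet too diffuse to be decoded. We arrange that at most one level is costly for any mixture. A learner with noisy labels pays at every level.

### 4.2 Theoretical Analysis

**THEOREM 4.1 (EXCHANGE RATE).** *Fix an integer $k\ge1$ and $\beta\in(0,1)$. As $\varepsilon\to0$, uniformly in $n\ge1$,*

$$N^*(n,\varepsilon,k+\beta)=(1+o(1))\,\frac{\kappa_k\sigma^2\,n\log^{(k)}(1/\varepsilon)}{\beta^2\varepsilon^2}.$$

**THEOREM 4.2 (BUDGET WITHOUT A LOGARITHM).** *As $\varepsilon\to0$, uniformly in $n\ge1$,*

$$\sup_{\mathcal C(n,\varepsilon)}R\big(\lceil n/\varepsilon^2\rceil\big)=(1+o(1))\,\varepsilon\log^*(1/\varepsilon).$$

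Both theorems follow from two propositions. In these and in the appendices, asymptotic notation refers to $L\to\infty$. It is uniform in $n,N,k,\varepsilon$ and the problem, and may depend on $\sigma,\beta,c$.

**PROPOSITION 4.3 (TRANSFER).** *Suppose that $1\le k\le L\le\log(1/\varepsilon)$, $\exp^{(k)}(L)\ge1/\varepsilon$ and $N\ge n/\varepsilon^2$. Every problem in $\mathcal C(n,\varepsilon)$ satisfies*

$$R(N)\le(k+o(1))\,\varepsilon+(1+o(1))\,\sigma\sqrt{\kappa_knL/N}.$$

**PROPOSITION 4.4 (HARD CLASS).** *Fix $\beta,c\in(0,1)$. Let $L$ be sufficiently large, $1\le k\le L$ and $\exp^{(k)}(L)=1/\varepsilon$. For every $n\ge1$, some problem in $\mathcal C(n,\varepsilon)$ satisfies*

$$R(N)>(k+\beta)\varepsilon\qquad\text{for all }N\le c\,\kappa_k\sigma^2nL/(\beta\varepsilon)^2 .$$

*Its class is the convex hull of finitely many functions.*

The propositions are proved in Appendices A and B.

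*Proof of Theorem 4.1.* Take $L=\log^{(k)}(1/\varepsilon)$. For fixed $C>1$ and $N=\lceil C\kappa_k\sigma^2nL/(\beta\varepsilon)^2\rceil$, Proposition 4.3 gives $R(N)\le(k+\beta/\sqrt C+o(1))\varepsilon$. Proposition 4.4 gives the lower bound for each fixed $c<1$. ∎

*Proof of Theorem 4.2.* Let $K=\log^*(1/\varepsilon)$. Proposition 4.3 with $k=L=K$ gives the upper bound $(K+O(\sqrt K))\varepsilon$.

For the lower bound, take $k=K-\log^*K-1$ and $L=\log^{(k)}(1/\varepsilon)$. Since $\log^{(K-1)}(1/\varepsilon)>1$, we have $L>\exp^{(\log^*K)}(1)\ge K\ge k$. Proposition 4.4 with $\beta=c=1/2$ covers $N=\lceil n/\varepsilon^2\rceil$ and gives error above $k\varepsilon=(1-o(1))K\varepsilon$. ∎

Proposition 4.3 limits every method based on probabilistic labels. A learner that does not know $P$, or that sees a corrupted version of $\eta(x)$, can be simulated by an exact learner. Taking $k=1$, an error rate $\tilde O(n^{-b})$ over a convex class forces the clear-cut rate $\tilde O(N^{-b/(2b+1)})$ for the same marginal. For example, the rate $\tilde O(n^{-1/2})$ stated in [1] for $\gamma=0$ can hold in expectation, uniformly over a convex class, only if clear-cut labels already give $\tilde O(N^{-1/4})$.

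## 5 Discussion

Our results concern sample size and make no claim about computation. The upper bounds use the noisy learner's knowledge of $P$. At an integer $a=k+1\ge2$, Proposition 4.3 gives the upper bound of Theorem 4.1 with $\beta=1$, but we do not prove a matching lower bound there.

The targets that satisfy a margin condition need not form a convex set. One round of the transfer still applies to them if the exact learner also works slightly outside that set. We do not claim that the following bound is sharp.

**PROPOSITION 5.1 (MARGIN CONDITION).** *Let $(P,F)$ be a convex problem, $c_0,\gamma>0$ and $0<\varepsilon\le1/2$. Let $F_\gamma$ consist of the $f\in F$ with $P(|f|\le u)\le c_0u^\gamma$ for all $u>0$. Suppose that a learner with $n$ exact labels has expected excess error at most $\varepsilon$ on every $g\in F$ within uniform distance $2\varepsilon$ of $F_\gamma$. Then the minimax error over $F_\gamma$ with $N$ noisy labels is at most*

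$$C\left(\varepsilon+\big(n\log(1/\varepsilon)/N\big)^{\frac{1+\gamma}{2+\gamma}}\right),$$

*where $C$ depends only on $c_0,\gamma,\sigma$.*

The proof is at the end of Appendix A.

## 6 Conclusion and Future Work

For convex classes with a known marginal, an exact probability is worth at most about $\varepsilon^{-2}$ noisy labels times an iterated logarithm. The depth of the logarithm is the integer part of the permitted error factor. Both the depth and the leading constant are attained at every non-integer factor above 1. The integer factors, the sharp law under a margin condition, and multiclass labels remain open.

## Appendix A: Proof of the Transfer Bound

### A.1 Two Information Inequalities

**LEMMA A.1.** *Let $Z_0,Z_1,\dots$ be i.i.d. vectors in $\mathbb R^n$ with finitely many values. For $0<\delta<1$, the vector $W=\sum_{i\ge0}\delta^iZ_i$ satisfies $I(Z_0;W)\le n\log(1/\delta)$.*

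*Proof.* Write $W=Z_0+\delta W'$, where $W'$ has the law of $W$ and is independent of $Z_0$. Let $G$ be an independent standard Gaussian vector, and let $\mathsf h$ denote differential entropy. For $u>0$,

$$I(Z_0;W+uG)=\mathsf h(W+uG)-\mathsf h\big(W+(u/\delta)G\big)+n\log(1/\delta).$$

Adding independent noise cannot decrease entropy, so the right side is at most $n\log(1/\delta)$. Let $u\to0$ and use the lower semicontinuity of mutual information under weak convergence. ∎

**LEMMA A.2.** *Let $f$ be a random target with finitely many values and let $H$ be a random classifier. Let $D$ consist of $m$ noisy examples from $f$, independent of $H$ given $f$. Put*

$$r=\mathbb E\,E_f(H),\qquad b=\mathbb E\langle f-\mathbb E[f\mid D],H\rangle .$$

*Then $0\le r+b\le1$, and for every $\rho>0$,*

$$b\le\frac{I(f;H)}{\rho m}+\frac\rho2(\sigma^2+r+b).$$

*Proof.* For $D=(x_i,Y_i)_{i\le m}$ and $\eta=(1+f)/2$, define

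$$\Psi(f,D,h)=E_f(h)+\frac1m\sum_i\Big[f(x_i)(h-h_f)(x_i)+(Y_i-\eta(x_i))(2h(x_i)-1)\Big].$$

Fix $f$ and $h$. The variable $U=f(x)(h_f-h)(x)$ lies in $[0,1]$ and has mean $E_f(h)$. Hence $\Psi$ has mean zero. Using $\exp(-\rho U)\le1-\rho U+\rho^2U/2$ and $|2h-1|\le1$, we also get

$$\mathbb E_D\exp(\rho m\Psi)\le\exp\big(m\rho^2(\sigma^2+E_f(h))/2\big).\tag{A.1}$$

Collecting the terms that contain $h$ gives

$$\Psi(f,D,h)=\frac1m\sum_i(2Y_i-1)h(x_i)-\langle f,h\rangle+\psi(f,D)\tag{A.2}$$

for a function $\psi$ that does not involve $h$.

Given $D$, draw $f'$ from the posterior, independently of $(f,H)$. Then $(f',D)$ has the law of $(f,D)$, and

$$I((f',D);H)=I(D;H)\le I(f;H).$$

By (A.2) and $\mathbb E\Psi(f,D,H)=0$, we have $\mathbb E\Psi(f',D,H)=\mathbb E\langle f-f',H\rangle=b$. Also $\mathbb E\,E_{f'}(H)=r+b$, which therefore lies in $[0,1]$.

The Donsker–Varadhan inequality states that $\mathbb E_\mu T\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu\exp T$. Let $\mu$ be the joint law of $(f',D)$ and $H$, let $\nu$ be the product of these two marginals, and take

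$$T=\rho m\Psi(f',D,H)-m\rho^2(\sigma^2+E_{f'}(H))/2.$$

By (A.1), $\mathbb E_\nu\exp T\le1$. Dividing by $\rho m$ gives the claim. ∎

### A.2 The Iteration

A noisy learner can be identified with a function $h(D,x)\in[0,1]$, by averaging over its randomness. The laws of $D$ have densities with respect to one common $\sigma$-finite measure. The learners therefore form a weak\*-compact convex subset of an $L_\infty$ space, on which each target's risk is affine and continuous. By the minimax theorem [14], $R(N)$ is the supremum of the Bayes risks of finitely supported priors on $F$.

Fix such a prior, draw $f$ from it, and put $V=\mathbb E\int f_+\,dP$. Fix an exact learner with error at most $\varepsilon'$ on $F$. Split the noisy sample into batches $D_1,\dots,D_k$ of sizes $m_1,\dots,m_k$. Put $\bar f_j=\mathbb E[f\mid D_1,\dots,D_j]$, with $\bar f_0=\mathbb Ef$.

We define auxiliary classifiers $H_0,\dots,H_k$, which are used only in the analysis. Write

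$$r_j=\mathbb E\,E_f(H_j),\qquad b_j=\mathbb E\langle f-\bar f_j,H_j\rangle .$$

Start with $H_0=h_f$, so that $r_0=0$ and $b_0\le1$.

In round $j$, condition on the earlier batches $D_{<j}$. Draw $f^{(1)},f^{(2)},\dots$ independently from the posterior, independently of $(f,H_{j-1})$ and of later batches. For $\delta_j\in(0,1)$, put

$$g'=(1-\delta_j)\sum_{i\ge1}\delta_j^{\,i-1}f^{(i)},\qquad g=(1-\delta_j)f+\delta_jg'.$$

The target $g$ lies in the convex hull of the finite support of the prior, so $g\in F$. Let $H_j$ be the output of the exact learner on $n$ fresh instances $S$ labeled by $g$.

The learner's guarantee gives $\mathbb E\langle g,H_j\rangle\ge\mathbb E\langle g,H_{j-1}\rangle-\varepsilon'$. By conditional independence,

$$\mathbb E\langle g,H_{j-1}\rangle=V-r_{j-1}-\delta_jb_{j-1}.$$

By convexity, $\mathbb E\langle g',H_j\rangle\le\mathbb E\int g'_+\,dP\le V$. Hence $\mathbb E\langle g,H_j\rangle\le V-(1-\delta_j)r_j$. Together these give

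$$(1-\delta_j)\,r_j\le r_{j-1}+\varepsilon'+\delta_jb_{j-1}.\tag{A.3}$$

Given $S$ and $D_{<j}$, the restrictions of $f,f^{(1)},f^{(2)},\dots$ to $S$ are i.i.d. vectors in $\mathbb R^n$. The values of $g$ on $S$ depend on $f$ only through its restriction to $S$. Lemma A.1 and data processing therefore give

$$I(f;H_j\mid D_{<j})\le n\log(1/\delta_j).$$

Apply Lemma A.2 conditionally on $D_{<j}$, average, and then optimize $\rho$. This yields

$$b_j\le\sqrt{2n\log(1/\delta_j)\,(\sigma^2+r_j+b_j)/m_j},\qquad 0\le r_j+b_j\le1.\tag{A.4}$$

Finally, the Bayes risk satisfies

$$V-\mathbb E\int(\bar f_k)_+\,dP\ \le\ V-\mathbb E\langle\bar f_k,H_k\rangle\ =\ r_k+b_k.\tag{A.5}$$

### A.3 Proof of Proposition 4.3

Set $\ell_k=L$ and $\ell_{j-1}=\exp(\ell_j)$, so that $\ell_0\ge1/\varepsilon$. Take $\varepsilon'=(1+L^{-2})\varepsilon$ and

$$\delta_1=\frac1{L^3\ell_0},\qquad \delta_j=\frac1{L^3\sqrt{\ell_{j-1}}}\quad(2\le j\le k).$$

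For $j<k$, let $m_j=\lceil n/(L\varepsilon)^2\rceil$. Since $L\varepsilon\le1$ and $k\le L$, these batches leave $m_k\ge(1-2/L)N$ examples.

We have $\log(1/\delta_j)\le4\ell_j$, so (A.4) gives $b_j=O(L\varepsilon\sqrt{\ell_j})$ for $1\le j<k$. Hence $\delta_jb_{j-1}=O(\varepsilon/L^2)$ for every $j$, including $j=1$. Iterating (A.3),

$$r_k\le k\varepsilon\,(1+O(L^{-2}))\,(1-L^{-3})^{-k}=(k+O(1/L))\,\varepsilon .$$

In the last round, $\log(1/\delta_k)=\kappa_kL/2+3\log L$. A first use of (A.4) gives $b_k=O(\varepsilon\sqrt L)$. Since $\varepsilon\le\exp(-L)$, it follows that $r_k+b_k=o(1)$. A second use gives

$$b_k\le(1+o(1))\,\sigma\sqrt{\kappa_knL/N}.$$

Now (A.5) proves the proposition. ∎

### A.4 Proof of Proposition 5.1

Take a finitely supported prior on $F_\gamma$ and run one round with $\delta_1=\varepsilon$. The target $g$ is within uniform distance $2\varepsilon$ of $f$, so (A.3) applies and gives $r_1\le4\varepsilon$. Also $I(f;H_1)\le n\log(1/\varepsilon)$.

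In the definition of $\Psi$, replace $2h-1$ by $2(h-h_f)$. This changes only $\psi$ in (A.2). For $\rho\le1$, a second-order expansion replaces the right side of (A.1) by

$$\exp\Big(C'm\rho^2\int|h-h_f|\,dP\Big),$$

where $C'\ge1$ depends only on $\sigma$. The margin condition gives $\int|h-h_f|\,dP\le c_0u^\gamma+E_f(h)/u$ for every $u>0$. The proof of Lemma A.2 now yields

$$b_1\le\frac{n\log(1/\varepsilon)}{\rho N}+C'\rho\Big(c_0u^\gamma+\frac{r_1+b_1}u\Big).$$

Take $u=(n\log(1/\varepsilon)/N)^{1/(2+\gamma)}$. We may assume $u\le1$, since otherwise the claim is trivial. With $\rho=u/(2C')$, we get $r_1+b_1\le2r_1+(4C'+c_0)u^{1+\gamma}$. Apply (A.5). ∎

## Appendix B: Proof of Proposition 4.4

### B.1 The Class

Fix $\beta'\in(\beta,1)$ and $\zeta\in(0,1/3)$ such that

$$(1+\zeta)\,c\,(\beta'/\beta)^2<1-3\zeta.\tag{B.1}$$

Again set $\ell_k=L$ and $\ell_{j-1}=\exp(\ell_j)$, so that $\ell_0=1/\varepsilon$. Define

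$$q=L^{-4},\qquad s=(1-L^{-3/2})\varepsilon,\qquad t=2\beta'\varepsilon,$$

$$\tau_0=\tfrac13,\qquad\tau_j=L^{10}/\sqrt{\ell_{k-j}}\ \ (1\le j<k),\qquad\tau_k=L^{10}/\ell_0 .$$

For $0\le j<k$, put $\Lambda_j=\log(1/\tau_{j+1})$.

Build a rooted tree whose levels below the root are $V_0,\dots,V_k$. The root has $B_0$ children, and each node of $V_{j-1}$ has $B_j$ children, where

$$B_0=\big\lfloor\exp((1-3\zeta)n\Lambda_0)\big\rfloor,\qquad B_j=\big\lceil\exp(nL^{18}/\tau_j^2)\big\rceil\quad(1\le j\le k).$$

For large $L$, the definitions give $\tau_1\le L^{10}\exp(-L/2)$ and $\Lambda_0=\kappa_kL/2-10\log L$. For $0\le j<k$ they also give

$$\tau_{j+1}\le\frac{\tau_j}2,\quad\ \Lambda_j\ge\frac{\ell_{k-j}}3\ge\frac L3,\quad\ \log\frac1{q\tau_j}=o(\Lambda_j),\quad\ \log|V_j|\le(1-3\zeta)n\Lambda_j.\tag{B.2}$$

The third relation holds because $\log(1/(q\tau_j))=O(\log\ell_{k-j})$. The last is immediate for $j=0$. For $j\ge1$ it follows from

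$$\log|V_j|\le nL+k\,(1+n\ell_{k-j}/L^2)=o(n\Lambda_j).$$

An instance $x$ has the following independent coordinates:

- a region $J\in\{0,\dots,k\}$, with $P(J=j)=q$ for each $j\ge1$;
- for each non-root node $v$, a number $\xi_v$ uniform on $[-1,-1+q]\cup[1-q,1]$;
- for each non-root node $v$, a bit $z_v\sim\mathrm{Bernoulli}(q)$.

Write $v_i$ for the ancestor of $v$ in $V_i$, counting a node as its own ancestor. Put $\lambda_0=1$ and $\lambda_i=\tau_i$ for $i\ge1$. Each leaf $\theta$ defines the target

$$f_\theta(x)=\begin{cases}t\sum_{i=0}^{k-1}\lambda_i\,\xi_{\theta_i},&J=0,\\[4pt] \dfrac{s}{q^2\tau_j}\,(1-\tau_j-z_{\theta_j}),&J=j\ge1.\end{cases}\tag{B.3}$$

These functions satisfy $|f_\theta|\le L^{-2}$. Let $F$ consist of the mixtures $f_w=\sum_\theta w_\theta f_\theta$, where $w$ is a probability vector on the leaves.

Write $w_v$ for the total weight of the leaves below $v$, and put $\mu_j(w)=\max_{v\in V_j}w_v$. Then $\mu_j(w)$ is nonincreasing in $j$. The excess error of predicting 1 throughout region $j$ is

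$$A_j(w)=\int_{J=j}(f_w)_-\,dP .$$

**LEMMA B.1.** *For $j\ge1$, we have $A_j(w)\le s$, with equality if $w$ is a point mass. If $\mu_j(w)\le1-\tau_j$, then $A_j(w)\le qs$. In region 0,*

$$A_0(w)\le\tfrac t2\big(\sqrt{\mu_0(w)}+2\tau_1\big)\le s,$$

*and $A_0(w)=(1-o(1))\,t/2$ if $w$ is a point mass.*

*Proof.* For $j\ge1$, put $Z=\sum_{v\in V_j}w_vz_v$. Then

$$A_j(w)=\frac sq\,\mathbb E\Big(1-\frac{1-Z}{\tau_j}\Big)_+ .$$

This equals $s$ for a point mass. By convexity it is at most $s$ in general.

Suppose that $\mu_j(w)\le1-\tau_j$. Then $V_j$ splits into two groups, each of weight at least $\tau_j$. Indeed, if some node has weight at least $\tau_j$, take it as one group. Otherwise, collect nodes until their weight first reaches $\tau_j$; it is then below $2\tau_j\le1-\tau_j$.

Let $Z_1,Z_2$ be the weighted averages of the bits in the two groups. They are independent, lie in $[0,1]$, and have mean $q$. Since $1-Z\ge\tau_j(2-Z_1-Z_2)$, the positive part above is at most $(Z_1+Z_2-1)_+\le Z_1Z_2$. Hence $A_j(w)\le qs$.

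In region 0, $f_w$ is symmetric about zero, so $A_0(w)=\frac{1-kq}2\,\mathbb E[\,|f_w|\mid J=0]$. The levels $i\ge1$ contribute at most $2t\tau_1$ to $|f_w|$. For level 0, use

$$\mathbb E\Big|\sum_{v\in V_0}w_v\xi_v\Big|\le\Big(\sum_{v\in V_0}w_v^2\Big)^{1/2}\le\sqrt{\mu_0(w)}.$$

For a point mass, use $1-q\le|\xi_v|\le1$. ∎

### B.2 Exact Labels Pay at One Level

**LEMMA B.2.** $R_{\rm ex}(n)\le\varepsilon$.

*Proof.* Let $S_0$ be the set of sample instances in region 0. If $|S_0|<(1-\zeta)n$, predict 1 everywhere. By Markov's inequality this has probability at most $kq/\zeta$. By Lemma B.1 it costs at most $(k+1)s$.

Otherwise, for $j<k$, say that a node $v\in V_j$ *passes* if

$$\Big|f_w(x)-t\sum_{i\le j}\lambda_i\xi_{v_i}\Big|\le5t\tau_{j+1}\qquad\text{for all }x\in S_0.\tag{B.4}$$

If some node of $V_j$ passes, choose one such node $v$. In region $j$, predict $\mathbf 1\{\xi_v>0\}$ if $j=0$, and $1-z_v$ if $j\ge1$. In all remaining regions, including region $k$, predict 1.

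Call $v\in V_j$ *heavy* if $w_v\ge1-\tau_j$, and *light* otherwise. We need three facts.

*(i) If $v\in V_j$ and $w_v\ge1-\tau_{j+1}$, then $v$ passes.* Every ancestor of $v$ also has weight at least $1-\tau_{j+1}$. So level $i\le j$ contributes at most $2t\lambda_i\tau_{j+1}$ to the left side of (B.4). The deeper levels contribute at most $2t\tau_{j+1}$ in total. The sum is at most $(4+4\tau_1)t\tau_{j+1}\le5t\tau_{j+1}$.

*(ii) A heavy node of $V_j$ gives zero excess error in region $j$.* For $j\ge1$, $z_v=1$ implies $f_w\le0$, and $z_v=0$ implies $f_w\ge0$. For $j=0$, we have $|w_v\xi_v|\ge\frac23(1-q)>\frac13+2\tau_1$, so $f_w$ has the sign of $\xi_v$.

*(iii) Light nodes rarely pass.* For a light $v\in V_j$, the expression inside the absolute value in (B.4) is affine in $\xi_v$. Its slope has magnitude $t\lambda_j(1-w_v)\ge t\tau_j^2$. The density of $\xi_v$ is at most $1/(2q)$. Hence each instance of $S_0$ independently satisfies (B.4) with probability at most

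$$5\tau_{j+1}/(q\tau_j^2)=\exp(-(1-o(1))\Lambda_j).$$

Any classifier has excess error at most $s/(q\tau_j)$ in region $j$. By a union bound and (B.2), the expected cost in region $j$ from light nodes that pass is at most

$$\frac s{q\tau_j}\,|V_j|\exp\big(-(1-\zeta)(1-o(1))n\Lambda_j\big)\le s\exp(-\zeta L/3).$$

It remains to bound the cost in the regions where no light node passes. Let $j^*$ be the smallest $j$ such that $j=k$ or $\mu_j(w)<1-\tau_{j+1}$.

- If $j<j^*$, some node passes by (i), and the region costs nothing by (ii).
- If $j=j^*$, the region costs either $0$ or $A_j(w)\le s$.
- If $j>j^*$, then $\mu_j(w)\le\mu_{j^*}(w)<1-\tau_{j^*+1}\le1-\tau_j$. The region costs either $0$ or $A_j(w)\le qs$.

The expected excess error is therefore at most

$$s\Big(1+kq+\frac{k(k+1)q}\zeta+k\exp(-\zeta L/3)\Big)=s\,(1+O(L^{-2}))\le\varepsilon.\qquad∎$$

### B.3 Noisy Labels Pay at Every Level

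Draw the leaf $\theta$ uniformly, and observe $N\le c\kappa_k\sigma^2nL/(\beta\varepsilon)^2$ noisy examples from $f_\theta$. Let $W$ be the posterior distribution of $\theta$. Then $p_j=\mathbb E\,\mu_j(W)$ is the best achievable probability of guessing $\theta_j$.

**LEMMA B.3.** *Uniformly in $0\le j\le k$, we have $p_j\le\exp(-\Omega(L))$.*

*Proof.* For $1<\alpha\le2$, put $G_\alpha(Q\|Q')=\int(dQ/dQ')^\alpha\,dQ'$. This quantity is jointly convex, and it is multiplicative over products. If two label distributions have means $y,y'$ within $L^{-2}/2$ of $1/2$, then

$$\log G_\alpha\le\frac{\alpha(\alpha-1)(y-y')^2}{2\sigma^2(1-L^{-2})}.\tag{B.5}$$

For Gaussian scores this holds with equality once the factor $1-L^{-2}$ is dropped. For clear-cut labels,

$$G_\alpha=y^\alpha (y')^{1-\alpha}+(1-y)^\alpha(1-y')^{1-\alpha}.$$

As a function of $y$, this has value 1 and derivative 0 at $y'$. Its second derivative is at most $4\alpha(\alpha-1)/(1-L^{-2})$ on the stated range. Taylor's theorem gives (B.5).

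*Intermediate laws.* Formula (B.3) involves one pair $(\xi,z)$ from each level. For $v\in V_j$, define a law $Q_v$ of one example as follows. Draw $x\sim P$ and generate its label from (B.3), using the coordinates of $v_0,\dots,v_j$ at the levels up to $j$. At the deeper levels, use fresh independent pairs that are not revealed. For a leaf, $Q_v$ is the true law. For the root, use fresh pairs at all levels $i\ge1$ and replace $\xi_{\theta_0}$ by zero.

Let $v\in V_j$ have parent $u$, and couple the hidden pairs at the levels below $j$. The label means under $Q_v$ and $Q_u$ then differ by at most $\beta'\varepsilon$ if $j=0$, and by at most $\varepsilon L^8/\tau_j$ if $j\ge1$. Joint convexity, (B.5) and the bound on $N$ give

$$\log G_2(Q_v^N\|Q_u^N)\le\frac{4nL^{17}}{\beta^2\tau_j^2}\le\frac12\log B_j\qquad(j\ge1),\tag{B.6}$$

$$\log G_{1+\zeta}(Q_v^N\|Q_u^N)\le(1+o(1))\,\zeta(1+\zeta)\,c\,(\beta'/\beta)^2\,\frac{\kappa_knL}2\qquad(j=0).\tag{B.7}$$

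*Removing the deeper levels.* Let $j\ge1$ and fix $u\in V_{j-1}$. Under $Q_u$, the pairs $(\xi_v,z_v)$ of the children of $u$ are independent of each other. They are also jointly independent of the label, the region, and the coordinates of the ancestors of $u$. The ratio $\varphi_v=dQ_v/dQ_u$ depends only on those variables and on $(\xi_v,z_v)$. Its average over $(\xi_v,z_v)$ is 1.

Thus $\mathbb E_{Q_u}\varphi_v\varphi_{v'}=1$ for distinct children $v,v'$, and the same holds for the $N$-fold products. By (B.6),

$$\chi^2\Big(\frac1{B_j}\sum_vQ_v^N\ \Big\|\ Q_u^N\Big)\le B_j^{-1/2}.$$

The total variation distance is therefore at most $B_j^{-1/4}\le\exp(-L)$. Now induct from the leaves upward. For every $0\le j\le k$ and $v\in V_j$, the true law of the sample given $\theta_j=v$ is within total variation distance $k\exp(-L)$ of $Q_v^N$.

*Guessing a child.* Let $T_v$ be disjoint events indexed by the children $v\in V_j$ of a node $u$. Let $G$ be an upper bound on all the values $G_\alpha(Q_v^N\|Q_u^N)$. Hölder's inequality and concavity give

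$$\frac1{B_j}\sum_vQ_v^N(T_v)\le\frac{G^{1/\alpha}}{B_j}\sum_vQ_u^N(T_v)^{1-1/\alpha}\le\Big(\frac{G}{B_j^{\alpha-1}}\Big)^{1/\alpha}.$$

For $j\ge1$, take $\alpha=2$. By (B.6) the bound is at most $\exp(-L)$.

For $j=0$, take $\alpha=1+\zeta$. We have $\log B_0=(1-3\zeta-o(1))\kappa_knL/2$, so (B.1) and (B.7) make the bound $\exp(-\Omega(L))$.

Let $T_v$ be the event that a given estimator outputs $v$. Averaging over $u$ and adding the total variation error $k\exp(-L)$ proves the lemma. ∎

*Proof of Proposition 4.4.* Lemma B.2 shows that the problem belongs to $\mathcal C(n,\varepsilon)$. The posterior mean of the target is $f_W$, and $\mathbb Ef_W=\mathbb Ef_\theta$. Hence the Bayes risk equals

$$\mathbb E\int(f_\theta)_+\,dP-\mathbb E\int(f_W)_+\,dP=\mathbb E\int(f_\theta)_-\,dP-\sum_{j=0}^k\mathbb EA_j(W).$$

By Lemma B.1, the first term on the right is $ks+(1-o(1))\,t/2$. The same lemma, with the inequalities of Markov and Jensen, gives

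$$\mathbb EA_j(W)\le s(q+2p_j)\quad(j\ge1),\qquad \mathbb EA_0(W)\le\tfrac t2\big(\sqrt{p_0}+2\tau_1\big).$$

By Lemma B.3 and $k\le L$, these terms sum to $o(\varepsilon)$. Finally, $ks\ge(k-L^{-1/2})\varepsilon$ and $t/2=\beta'\varepsilon$. For large $L$ we conclude that

$$R(N)\ge(k+\beta'-o(1))\,\varepsilon>(k+\beta)\,\varepsilon.\qquad∎$$
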